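\documentclass[11pt, letterpaper]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}

\title{Arithmetic Progression Hypergraphs: \\ A Short Second Moment Argument for Triples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Double hashing replaces independent random choices by a random arithmetic progression. Mitzenmacher carried this idea over to random constraint problems. His main result is that, with $rn$ constraints on random three-term progressions modulo a prime $n$ and $r<3/2$, both NAE-SAT and hypergraph 2-coloring have a solution with uniformly positive probability. We give a short, self-contained proof of both statements. Once one of the two assignments in the second moment is fixed, the other enters only through a quadratic form, so a Gaussian integral can replace the Laplace method and the accompanying maximization. Our proof also avoids a formula in the original coloring argument that does not hold for progressions. It gives explicit constants, and for large $n$ it applies to every distribution on triples whose entries are uniform and pairwise independent.
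\end{abstract}

\section{Introduction}

\subsection{Constraints on Arithmetic Progressions}

A data structure that calls for several independent hash values can often make do with two, by using the locations $a,a+d,a+2d,\ldots$ modulo the table size. Bloom filters \cite{KM} and balanced allocations \cite{M14} are examples where this costs nothing asymptotically. Mitzenmacher \cite{M17} asked whether random constraint problems are equally forgiving, and examined two of them. In 3-NAE-SAT, we seek a truth assignment under which the three literals of each clause are not all equal. In 2-coloring a 3-uniform hypergraph, we seek a coloring under which the three vertices of each edge do not all have the same color.

For fully random instances with $n$ variables and $rn$ constraints, Achlioptas and Moore \cite{AM02,AM06} showed by the second moment method that both problems are solvable when $r<3/2$. The main result of \cite{M17} (Corollary 3 and Theorem 4 there) is that, for the same range of $r$, both are solvable with probability bounded away from zero when each constraint lies on a random progression. Our purpose is to give a simpler proof of this result.

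\subsection{Model and Previous Arguments}

The hypergraph $H_3^{AP}(n,m)$ of \cite{M17} has vertex set $\mathbb{Z}_n$, for an odd prime $n$, and $m$ independent edges $(a,a+d,a+2d)$, where $(a,d)$ is uniform on $\mathbb{Z}_n^2$. Attaching a random sign to each entry of each edge gives a random 3-AP-NAE-SAT formula. We need only one feature of this model.

\begin{definition}
Let $|V|=n$. A distribution $\D$ on $V^3$ is {\em pairwise uniform} if each of its three pairs of coordinates is uniform on $V^2$. The hypergraph $H_\D(n,m)$ has $m$ edges drawn independently from $\D$. The formula $F_\D(n,m)$ is obtained from it by negating each of the $3m$ entries independently with probability $1/2$.
\end{definition}

For odd $n$, any two terms of $(a,a+d,a+2d)$ determine $(a,d)$, so random progressions are pairwise uniform. So are triples of independent uniform vertices. As in \cite{M17}, an edge may repeat a vertex; it is {\em bichromatic} if both colors occur among its entries.

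The only previous argument for progressions that we know of is that of \cite{M17}, which identifies the moments with those of the fully random model and then invokes Achlioptas and Moore. For NAE-SAT, this brings in a Laplace method lemma and the maximization of an entropy expression. For coloring, it also brings in a multidimensional Laplace lemma, the analysis of the critical points of a function of three variables, and a Hessian computation \cite[Lemmas 4--7]{AM02}. The later argument of \cite{AM06} for fully random hypergraphs reduces the three variables to one by counting balanced colorings, but it still uses the Laplace method. Moreover, both coloring calculations start from a formula for pairs of colorings that fails for progressions, as we show in Section~\ref{sec:remarks}.

\subsection{Result Summary and Related Techniques}

We prove that for fixed $r<3/2$, $m\le rn$, large $n$, and any pairwise uniform $\D$, the formula $F_\D(n,m)$ is NAE-satisfiable and the hypergraph $H_\D(n,m)$ is 2-colorable, each with probability at least a positive constant depending only on $r$ (Theorems~\ref{thm:nae} and~\ref{thm:col}). We use the Cauchy--Schwarz bound $\Pr[X>0]\ge \E[X]^2/\E[X^2]$ for a count $X$ of solutions, but we never sort pairs of solutions by their overlap. Consequently there are no binomial coefficients to estimate, no function to maximize, and no balance condition.

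The tools are known. The Gaussian identity in Section~\ref{sec:nae} is the Hubbard--Stratonovich transformation, used for quadratic forms in, e.g., \cite{HKZ}. Perry, Wein, Bandeira, and Moitra \cite{PWBM} bound second moments through subgaussian overlaps in a similar spirit. The comparison with a Gaussian determinant behind Lemma~\ref{lem:gauss} is known from work on Ising models \cite[Lemma 7.1]{BM}; for the proof by replacing coordinates, see, e.g., \cite[Lemma B.1]{BhM}. Counting only well-behaved solutions is a theme of \cite{AM06}, and controlling eigenvalues by the trace of a fourth power is standard in quasi-randomness \cite{CGW}. What we add is the observation that, for most colorings, the contribution to the second moment is governed by a quadratic form to which these tools apply for every $r<3/2$.

\section{Second Moment Argument for 3-AP-NAE-SAT}
\label{sec:nae}

\subsection{Problem Setup}

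Throughout, $\D$ is pairwise uniform, $0<r<3/2$, $m\le rn$, and
$$\theta=2r/3<1.$$
Let $(a,b,c)$ be a triple drawn from $\D$. Permuting its entries at random preserves pairwise uniformity and affects neither problem, so we assume that $\D$ is invariant under permutations of the coordinates.

Assignments and colorings are vectors $\sigma\in\{-1,1\}^V$. Write $\bar\sigma=\frac1n\sum_x\sigma_x$ and
$$P_\sigma=\sigma_a\sigma_b+\sigma_a\sigma_c+\sigma_b\sigma_c.$$
This is $3$ if $\sigma_a=\sigma_b=\sigma_c$ and $-1$ otherwise, and each of its terms involves a uniform pair. Hence
\begin{equation}
\label{eq:basic}
\mathbf{1}[\sigma_a,\sigma_b,\sigma_c\text{ are not all equal}]=\frac{3-P_\sigma}{4},
\qquad \E[P_\sigma]=3\bar\sigma^2.
\end{equation}
(This is the $\pm1$ form of the calculation in the appendix of \cite{M17}, credited there to Yufei Zhao.)

\subsection{Bounding the Second Moment}

Let $X$ count the NAE-satisfying assignments of $F_\D(n,m)$. For a clause with signs $s_1,s_2,s_3$, the indicator that $\sigma$ NAE-satisfies it is
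$$\tfrac14\left(3-s_1s_2\,\sigma_a\sigma_b-s_1s_3\,\sigma_a\sigma_c-s_2s_3\,\sigma_b\sigma_c\right).$$
The random variables $1,s_1s_2,s_1s_3,s_2s_3$ are orthonormal. So this indicator has mean $3/4$, and $\E[X]=2^n(3/4)^m$. For the same reason, two assignments $\sigma$ and $\tau$ both NAE-satisfy the clause with probability
$$\frac{9+\E[P_{\sigma\tau}]}{16}=\frac9{16}\left(1+\frac{S^2}{3n^2}\right),$$
where $\sigma\tau$ is the coordinatewise product and $S=\sum_x\sigma_x\tau_x$.

For independent uniform $\sigma$ and $\tau$, the variable $S$ is a sum of $n$ independent uniform signs. Let $g$ be a standard Gaussian independent of $S$, and recall that
\begin{equation}
\label{eq:cosh}
\cosh t\le e^{t^2/2}=\E\, e^{tg}\quad(t\in\mathbb{R}),
\qquad \E\, e^{\lambda g^2/2}=(1-\lambda)^{-1/2}\quad(\lambda<1).
\end{equation}
Using $1+t\le e^t$ and then \eqref{eq:cosh}, we get
\begin{align*}
\frac{\E[X^2]}{\E[X]^2}
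=\E\left(1+\frac{S^2}{3n^2}\right)^m
&\le \E\, e^{\theta S^2/(2n)}
=\E\, e^{gS\sqrt{\theta/n}}\\
&=\E\cosh^n\!\big(g\sqrt{\theta/n}\,\big)
\le \E\, e^{\theta g^2/2}=\frac1{\sqrt{1-\theta}}.
\end{align*}
This proves the first result.

\begin{theorem}
\label{thm:nae}
Let $0<r<3/2$ and $m\le rn$, and let $\D$ be pairwise uniform. Then $F_\D(n,m)$ is NAE-satisfiable with probability at least $\sqrt{1-2r/3}$. In particular, this holds for random 3-AP-NAE-SAT formulas for every odd prime $n$.
\end{theorem}

\subsection{Remarks on the Bound}

The calculation shows where $3/2$ comes from. For any $r>0$ and $m=\lfloor rn\rfloor$, the central limit theorem shows that $(1+S^2/(3n^2))^m$ converges in distribution to $e^{rg^2/3}$. By Fatou's lemma, $\E[X^2]/\E[X]^2$ therefore tends to infinity when $r\ge3/2$, and our bound on this ratio is asymptotically exact when $r<3/2$.

\section{Second Moment Argument for 2-Coloring}

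\subsection{Bounding the Second Moment}

Without random signs, the cross terms in the product of two indicators no longer vanish. We therefore count only colorings for which they are small. Put
$$\delta=(1-\theta)/4,\qquad\text{and assume that } n\ge 48/\delta^4.$$
We write $\|\cdot\|$ for the operator norm, and $\E_\sigma$, $\E_\tau$ for uniform averages over $\{-1,1\}^V$.

\paragraph{The colorings we count.}
Let $C_\sigma$ be the matrix that gives the expected color of the third vertex of an edge from the other two:
$$C_\sigma(x,y)=\E[\sigma_c\mid a=x,\ b=y].$$
(For progressions, this is the average of $\sigma_{2x-y}$, $\sigma_{2y-x}$, and $\sigma_{(x+y)/2}$.) Call $\sigma$ {\em flat} if $\|C_\sigma\|\le\delta n$. Let $X$ be the number of flat colorings that make every edge of $H_\D(n,m)$ bichromatic.

Most colorings are flat. Indeed, $C_\sigma=\sum_z\sigma_zB_z$, where $B_z(x,y)=n^2\Pr[(a,b,c)=(x,y,z)]$. Each $B_z$ is symmetric, and it is stochastic because row $x$ sums to $n^2\Pr[a=x,\,c=z]=1$. A product of stochastic matrices is stochastic, and so has trace at most $n$. Also, $\E_\sigma[\sigma_{z_1}\sigma_{z_2}\sigma_{z_3}\sigma_{z_4}]$ is $1$ for the at most $3n^2$ quadruples whose indices are equal in pairs, and is $0$ otherwise. Expanding the fourth power gives
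$$\E_\sigma\|C_\sigma\|^4\le\E_\sigma\tr(C_\sigma^4)\le 3n^3.$$
By Markov's inequality, the fraction of colorings that are not flat is at most $3/(\delta^4n)\le1/16$.

\paragraph{The first moment.}
By \eqref{eq:basic}, a random edge is bichromatic under $\sigma$ with probability $\frac34(1-\bar\sigma^2)$. Since $\E_\sigma[\bar\sigma^2]=1/n$, Jensen's inequality gives $\E_\sigma(1-\bar\sigma^2)^m\ge(1-1/n)^m\ge4^{-m/n}\ge1/8$. The colorings that are not flat contribute at most $1/16$ to this average, so
\begin{equation}
\label{eq:first}
\E[X]\ge\tfrac1{16}\,2^n(3/4)^m.
\end{equation}

\paragraph{The second moment.}
By \eqref{eq:basic} again, a random edge is bichromatic under both $\sigma$ and $\tau$ with probability
$$p(\sigma,\tau)=\frac{9-9\bar\sigma^2-9\bar\tau^2+\E[P_\sigma P_\tau]}{16}
\le\frac9{16}\exp\left(\frac{\E[P_\sigma P_\tau]}{9}\right).$$
Fix a flat $\sigma$. By the symmetry of $\D$ and the uniformity of $(a,b)$,
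$$\E[P_\sigma P_\tau]=3\,\E[P_\sigma\tau_a\tau_b]=\frac3{n^2}\,\tau^TM\tau,$$
where
$$M(x,y)=\E[P_\sigma\mid a=x,\ b=y]=\sigma_x\sigma_y+(\sigma_x+\sigma_y)\,C_\sigma(x,y).$$
The matrix $M$ is symmetric, with entries in $[-3,3]$. It is the sum of $\sigma\sigma^T$, which has norm $n$, and two matrices obtained from $C_\sigma$ by changing the signs of rows or of columns. Hence $\|M\|\le(1+2\delta)n$. Put $J=\frac{2m}{3n^2}M$. Since $\frac{2m}{3n^2}\le\theta/n$ and $\theta=1-4\delta$, we have
$$p(\sigma,\tau)^m\le(9/16)^m\,e^{\tau^TJ\tau/2},
\qquad |J(x,y)|\le 3/n,
\qquad \|J\|\le\theta(1+2\delta)\le1-2\delta.$$
It remains to average over $\tau$. For this we use a matrix version of the Gaussian bound of Section~\ref{sec:nae}. It follows from \eqref{eq:cosh} in a few lines, which we give in the appendix.

\begin{lemma}
\label{lem:gauss}
Let $0<\delta\le1/4$ and $n\ge3/\delta$. If $J$ is a real symmetric $n\times n$ matrix with entries in $[-3/n,3/n]$ and $\|J\|\le1-2\delta$, then $\E_\tau\, e^{\tau^TJ\tau/2}\le e^{5/\delta}$.
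\end{lemma}

Dropping the requirement that $\tau$ be flat, we obtain
$$\E[X^2]\le\sum_{\sigma\text{ flat}}\ \sum_\tau p(\sigma,\tau)^m\le4^n(9/16)^m\,e^{5/\delta}.$$
Together with \eqref{eq:first}, this gives $\Pr[X>0]\ge e^{-5/\delta}/256$, and proves the second result.

\begin{theorem}
\label{thm:col}
Let $0<r<3/2$, $\delta=(3-2r)/12$, $n\ge48/\delta^4$, and $m\le rn$, and let $\D$ be pairwise uniform. Then $H_\D(n,m)$ is 2-colorable with probability at least $e^{-5/\delta}/256$. In particular, $H_3^{AP}(n,m)$ is 2-colorable with uniformly positive probability.
\end{theorem}

For progressions, the finitely many smaller odd primes affect only the constant, since with positive probability every edge is $(0,1,2)$.

\subsection{Remarks on the Bound}
\label{sec:remarks}

One might hope to skip the matrix $C_\sigma$ and quote the fully random calculation. Two colorings divide the vertices into four classes, of densities $\alpha_1,\ldots,\alpha_4$ say, and a fully random edge is monochromatic under both with probability $\sum_i\alpha_i^3$. Section 3.1 of \cite{M17} (we refer to the arXiv version) uses the resulting formula for $p(\sigma,\tau)$ for progressions too. However, class sizes determine the number of monochromatic progressions when there are two classes, and do not determine it when there are four.

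For example, cut $\mathbb{Z}_n$ into four intervals of length $n/4+O(1)$. Let $\sigma$ color them $+,+,-,-$ and let $\tau$ color them $+,-,+,-$. Inside one interval, the congruence $x+z\equiv2y$ is an equation over the integers, so progressions correspond to pairs $(x,z)$ of equal parity. Each interval thus contains $n^2/32+O(n)$ progressions. An edge is then monochromatic under both colorings with probability $1/8+o(1)$, and
$$p(\sigma,\tau)=1-\tfrac14-\tfrac14+\tfrac18+o(1)=\tfrac58+o(1),$$
whereas the fully random formula gives $9/16+o(1)$. Theorem~\ref{thm:col} shows that the conclusion of \cite{M17} is nevertheless correct. The NAE-SAT argument there involves only two classes and is not affected.

We also note that, in the model as defined, positive probability cannot be improved to high probability. An edge of $H_3^{AP}(n,m)$ has $d=0$ with probability $1/n$, and such an edge is never bichromatic. For $m=\lfloor rn\rfloor$, the probability of 2-colorability is therefore at most $e^{-r}+o(1)$. For the same reason, conditioning on the absence of such edges can only increase this probability, so the bound of Theorem~\ref{thm:col} also holds when trivial progressions are excluded.

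\section{Conclusion}

Mitzenmacher asked whether some general property, common to progressions and to fully random edges, explains their similar behavior. For the lower bound $3/2$ in these two problems, pairwise uniformity is such a property. Our argument is particular to triples, since the not-all-equal indicator on four or more values is no longer quadratic. It does not address the conjectures of \cite{M17} on longer progressions and on sharp thresholds.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $A$ be $J$ with its diagonal set to zero. For $\tau\in\{-1,1\}^n$ we have $\tau^TJ\tau=\tau^TA\tau+\tr J\le\tau^TA\tau+3$. The eigenvalues $\lambda_i$ of $A$ satisfy
$$|\lambda_i|\le\|J\|+3/n\le1-\delta,\qquad \sum_i\lambda_i=0,\qquad \sum_i\lambda_i^2=\sum_{x,y}A(x,y)^2\le9.$$
Since $A$ has zero diagonal, $\tau^TA\tau/2$ has the form $u+t\tau_x$ when all coordinates other than $\tau_x$ are fixed at any real values. By \eqref{eq:cosh}, replacing the uniform sign $\tau_x$ by an independent standard Gaussian cannot decrease the expectation of $e^{u+t\tau_x}$. Making this replacement for each $x$ in turn produces a standard Gaussian vector $G$. Diagonalizing $A$ and using the rotation invariance of $G$, we find
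$$\E_\tau\, e^{\tau^TA\tau/2}\le\E\, e^{G^TAG/2}=\prod_i(1-\lambda_i)^{-1/2}.$$
For $\lambda\le1-\delta$ we have $\frac1{1-\lambda}=1+\lambda+\frac{\lambda^2}{1-\lambda}\le e^{\lambda+\lambda^2/\delta}$, so the product is at most $e^{9/(2\delta)}$. Hence $\E_\tau\, e^{\tau^TJ\tau/2}\le e^{3/2+9/(2\delta)}\le e^{5/\delta}$.
\end{proof}

\end{document}
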